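# THE PRICE OF CONTROL LIMIT RULES IN IRREVERSIBLY DETERIORATING MARKOVIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A periodically inspected system deteriorates through finitely many states and can be repaired to various degrees. Control limit rules are known to be optimal when repair costs depend only weakly on the state. We determine how much they can lose without that assumption. Deterioration is irreversible and IFR, costs are nondecreasing in the state, and repair costs are positive and subadditive. For *every* such matrix of repair costs, the worst ratio of the long-run average cost of the best control limit rule to the optimal cost lies between $\gamma/4$ and $4\gamma+2$, where $\gamma$ is an explicit measure of the economies of scale in repair. Over all such matrices with $m$ degrees of repair, the worst ratio is *exactly* $m+1$. For $m$ uncertain repair procedures, usable in every state and with arbitrary outcome distributions, it lies between $m+1$ and $m+2$, even without subadditivity.

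Key Words: maintenance policies, control limit rule, degree of repair, uncertain repair, worst-case analysis

## 1. INTRODUCTION

The standard way to maintain a system under Markovian deterioration is to leave it alone until its state reaches a control limit. Derman [4], Kolesar [10] and Ross [13] gave conditions under which this is the optimal way to time replacements. Douer and Yechiali [6] allowed a repair from any state $i$ to any better state $k$, at a cost $c_{ik}$. Their *generalized* control limit rule repairs exactly when the state has reached a limit, and lets the degree of repair depend on the state. They proved that such a rule is optimal if, along with standard conditions,

$$c_{vk}-c_{ik}\le r_v-r_i\qquad (k<i<v), \tag{1.1}$$

where $r_i$ is the cost of operating for one period in the working state $i$.

Inequality (1.1) compares a repair bill with a single period of operation. It becomes more restrictive as inspections become more frequent. If operating costs are constant, it requires a badly worn system to be as cheap to restore as a slightly worn one.

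Sufficient conditions for structured policies in related models were given by Kao [9], So [15], Stadje and Zuckerman [16] and Kurt and Kharoufeh [11]; see de Jonge and Scarf [3] for a survey. Christensen and Sohr [2] treat Lévy processes with generalized linear costs. Very general costs are allowed in the diffusion inventory models of He et al. [8] and Wei and Yao [17], where the state cannot jump over the limit. These works establish exact optimality under suitable hypotheses. They do not say how good a control limit is when it is not optimal, and we know of no earlier answer to that question for the model of [6].

In this paper we answer it, up to an absolute constant, for each repair cost matrix separately. We drop (1.1) and keep the monotonicity and increasing failure rate (IFR) assumptions of [6]. We assume in addition that the system never improves by itself, and that repair costs are positive and subadditive. Let $\Pi(c)$ be the ratio of the average cost of the best generalized control limit rule to the optimal average cost, in the worst case over transition laws and operating costs. Our main result is

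$$\gamma/4\le\Pi(c)\le4\gamma+2 .$$

The number $\gamma$, defined in (2.2), measures how much more a large repair costs when it is bought in instalments, after an allowance for the set-up cost of each instalment. Thus control limits are uniformly within a constant factor of optimal over a family of such cost matrices *if and only if* $\gamma$ is bounded on the family.

We also show that with $m$ degrees of repair the worst ratio is exactly $m+1$. In the classical replacement problem, arbitrary nondecreasing replacement costs therefore cost the control limit a factor of at most 2, and 2 is best possible. A set-up cost plus additive charges gives a factor of at most 3 for any number of degrees. In contrast, the cost $\sqrt{i-k}$ on $N+1$ states gives a factor of order $N^{1/6}$.

Comparing a threshold rule with an optimum in the worst case is familiar from prophet inequalities (Samuel-Cahn [14]). Our method is to cut the steady state of an optimal policy into pieces, each of which a control limit rule can imitate. It borrows three standard devices: the balance of level crossings (Brill and Posner [1]), the left-to-right colouring of intervals (see Golumbic [7]) and Lipschitz envelopes (McShane [12]).

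Section 2 treats repairs whose outcome is certain, and includes a version for discounted costs. Section 3 treats uncertain repair.

## 2. CERTAIN REPAIR

### The Model

At each inspection the system is found in one of the states $0,1,\dots,N$, where $0$ is new and $N$ is failed. In state $i$ it may be repaired instantaneously to a state $k<i$ at a cost $c_{ik}\in(0,\infty]$. An infinite cost means that the repair is unavailable. If $i<N$ it may also be left alone, and we put $c_{ii}=0$. Replacement is mandatory at failure, so $c_{N0}<\infty$ and $c_{Nk}=\infty$ for $k>0$.

The system then operates for one period in the resulting state $k$, at a cost $r_k\ge0$, and moves to $j$ with probability $p_{kj}$. We write
$$D_j(i)=\sum_{v\ge j}p_{iv},\qquad D_{N+1}(i)=0.$$

A *control limit rule* (a generalized one, in the terminology of [6]) is a non-randomized stationary rule which, for some $s$, repairs in exactly the states $i\ge s$. Its repair target may depend on $i$ in any way.

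Let $g_R$ be the long-run average cost of a rule $R$, starting from state 0. Let $g^*$ be the minimal average cost over all policies, and let $g^c$ be the minimum over control limit rules.

### Conditions

**Condition 2.1.** For each $k$, $c_{ik}$ is nondecreasing in $i$.

**Condition 2.2 (subadditivity).** $c_{ik}\le c_{ij}+c_{jk}$ for $k<j<i$.

Condition 2.2 is no restriction when several instantaneous repairs may be made at one inspection: take $c_{ik}$ to be the cost of the cheapest sequence.

**Condition 2.3.** $r_i$ is nondecreasing in $i$.

**Condition 2.4 (IFR).** For each $j$, $D_j(i)$ is nondecreasing in $i<N$. Equivalently, $\sum_jp_{ij}h(j)$ is nondecreasing in $i$ whenever $h$ is nondecreasing.

**Condition 2.5 (irreversibility).** For $i<N$, $p_{ii}<1$ and $p_{ij}=0$ for all $j<i$.

These conditions hold throughout the section. They imply $g^*>0$.

### The Price of a Control Limit

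For a cost matrix $c$ define
$$\Pi(c)=\sup\, g^c/g^*,$$
where the supremum is over all $r$ and $(p_{ij})$ satisfying Conditions 2.3–2.5.

For $k<i$ let $d(k,i)=\min_{k'\le k}c_{ik'}$, the least cost of bringing state $i$ to state $k$ or better. For $k\ge i$ let $d(k,i)=0$. Then $d$ is finite, nonincreasing in $k$ and nondecreasing in $i$. Moreover,

$$d(k,i)\le d(k,j)+d(j,i)\qquad\text{for all }k,j,i. \tag{2.1}$$

By monotonicity, only the case $k<j<i$ needs proof. Write $d(j,i)=c_{ij'}$ and $d(k,j)=c_{jk'}$, with $j'\le j$ and $k'\le k$. If $j'\le k$, then $d(k,i)\le c_{ij'}$. Otherwise $c_{ik'}\le c_{ij'}+c_{j'k'}\le c_{ij'}+c_{jk'}$.

Let $\sigma_j=d(j-1,j)$. This is the cost of the cheapest repair in state $j$, and it plays the part of a set-up cost. A *link* is a pair of states $a<b$. A *chain* $k_0<k_1<\dots<k_L$ consists of the links $(k_{l-1},k_l)$. Define $\gamma$ as the smallest number $\gamma\ge1$ such that every chain satisfies

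$$\sum_{l=1}^{L}d(k_{l-1},k_l)\le\gamma\,d(k_0,k_L)+\gamma^2\sum_{l=1}^{L}\sigma_{k_{l-1}+1}. \tag{2.2}$$

It exists, since (2.2) holds with $\gamma=N$.

We begin by constructing the control limit rules that will be used.

**Lemma 2.1.** *For each $s=1,\dots,N$ there are a number $g_s$, a nondecreasing function $h_s$, and a control limit rule $R_s$ with $g_{R_s}\le g_s$, such that*

$$g_s\le r_i+\sum_jp_{ij}[h_s(j)-h_s(i)]\qquad(i<s), \tag{2.3}$$

$$h_s(i)-h_s(k)\le d(k,i)\qquad(k<s\le i). \tag{2.4}$$

*There is also a nondecreasing $h^*$ such that $(g^*,h^*)$ satisfies (2.3) for all $i<N$ and (2.4) for all $k<i$.*

**Proof:** Consider an auxiliary problem in which operating in a state $k\ge s$ is forbidden, and a repair from $i$ to $k$ is charged $c'_{ik}=c_{\max(i,s),k}$. Put $c'_{ii}=0$ for $i<s$. In state $i$ one chooses $k\le\min(i,s-1)$.

Let $0<\alpha<1$. If $V$ is nondecreasing, so is $U(k)=r_k+\alpha\sum_jp_{kj}V(j)$. So is $\min_k[c'_{ik}+U(k)]$, because a choice $k<i$ in state $i+1$ can be copied in state $i$ at no greater charge, and a choice $k\ge i$ is no better than doing nothing in state $i$. By successive approximations, the minimal discounted cost $V_\alpha$ is nondecreasing.

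Also, $V_\alpha(N)-V_\alpha(0)=c_{N0}$, and $(1-\alpha)V_\alpha(0)$ is bounded. Letting $\alpha\to1$ along a suitable sequence, we obtain $g_s$ and $0=h_s(0)\le\dots\le h_s(N)=c_{N0}$ with

$$g_s+h_s(i)=\min_k\,[c'_{ik}+u(k)],\qquad u(k)=r_k+\sum_jp_{kj}h_s(j). \tag{2.5}$$

A rule attaining these minima is optimal for the auxiliary problem and has average cost $g_s$ there (cf. Derman [5]).

For $0<i<s$, the value $u(i)$ of doing nothing is nondecreasing in $i$. The value $\min_{k<i}[c_{sk}+u(k)]$ of repairing is nonincreasing in $i$. Hence the minima are attained by a control limit rule $R_s$, with limit at most $s$. Its true costs do not exceed the auxiliary charges, so $g_{R_s}\le g_s$.

Choosing $k=i$ in (2.5) gives (2.3). Next let $k<s\le i$, and let $k'\le k$ attain the minimum in state $k$. Then
$$g_s+h_s(i)\le c_{ik'}+u(k')\le c_{ik}+c'_{kk'}+u(k')=c_{ik}+g_s+h_s(k).$$
As $h_s$ is nondecreasing, (2.4) follows.

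The arguments for (2.3)–(2.5) apply equally to the original problem, with its true costs. They give $g^*$, $h^*$ and a stationary optimal rule. Q.E.D.

Put $\hat g=\min_sg_s$, and let $\hat R$ be the corresponding rule. Then $g^c\le\hat g$.

For a nonnegative vector $\nu=(\nu_0,\dots,\nu_{N-1})$ write
$$|\nu|=\sum_i\nu_i,\qquad r(\nu)=\sum_i\nu_ir_i,\qquad f_\nu(j)=\sum_i\nu_ip_{ij},\qquad F_\nu(j)=\sum_{i<j}\nu_iD_j(i).$$
If $\nu_i$ is the frequency of operating in state $i$, then $F_\nu(j)$ is the frequency of upward crossings of the boundary between $j-1$ and $j$. Put
$$\langle F,\varphi\rangle=\sum_{j=1}^NF(j)[\varphi(j)-\varphi(j-1)].$$
By Condition 2.5,

$$\langle F_\nu,\varphi\rangle=\sum_i\nu_i\sum_jp_{ij}[\varphi(j)-\varphi(i)]. \tag{2.6}$$

If $\nu_i=0$ for all $i\ge s$, then also

$$\langle F_\nu,\varphi\rangle=\sum_{j\le s}F_\nu(j)[\varphi(j)-\varphi(j-1)]+\sum_{j>s}f_\nu(j)[\varphi(j)-\varphi(s)]. \tag{2.7}$$

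Fix a stationary optimal rule. Let $\mu_i$ be its long-run frequency of operating in state $i$, and let $x_{ks}$ be its frequency of repairs from $s$ to $k$. Then $|\mu|=1$ and $g^*=r(\mu)+C$, where $C=\sum x_{ks}c_{sk}$. Each boundary is crossed equally often in the two directions, so

$$F_\mu(j)=\sum_{k<j\le s}x_{ks}. \tag{2.8}$$

Call $\varphi$ *$\lambda$-Lipschitz* if $0\le\varphi(i)-\varphi(k)\le\lambda\,d(k,i)$ for all $k<i$. For such a function, (2.8) gives

$$\langle F_\mu,\varphi\rangle=\sum x_{ks}[\varphi(s)-\varphi(k)]\le\lambda C. \tag{2.9}$$

The next lemma cuts $\mu$ into pieces.

**Lemma 2.2.** *For $0\le i<j\le N$ let $\pi_i(j)\ge0$ be nonincreasing in $j$, with $\pi_i(i+1)>0$. Put $H_\nu(j)=\sum_{i<j}\nu_i\pi_i(j)$. Let each $e$ in a finite set have an end point $s_e\le N$ and a capacity $y_e(j)\ge0$ which is nondecreasing on $1\le j\le s_e$. Suppose that a vector $\mu\ge0$ satisfies*
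$$H_\mu(j)\le\sum_{e:\,s_e\ge j}y_e(j)\qquad(1\le j\le N).$$
*Then $\mu=\sum_e\mu^e$, where $\mu^e\ge0$, $\mu^e_i=0$ for $i\ge s_e$, and $H_{\mu^e}(j)\le y_e(j)$ for $j\le s_e$.*

**Proof:** We distribute $\mu_0,\mu_1,\dots$ in turn. Suppose that $\mu_0,\dots,\mu_{i-1}$ have been distributed and that the constraints hold for $j\le i$. Later steps do not affect those constraints.

Consider the indices $e$ with $s_e\ge i+1$. The current value of $H_{\mu^e}(i+1)$ is zero if $i=0$. Otherwise it is at most $H_{\mu^e}(i)\le y_e(i)\le y_e(i+1)$. Each of these indices therefore has nonnegative spare capacity at $i+1$. Their total spare capacity is at least
$$H_\mu(i+1)-\sum_{v<i}\mu_v\pi_v(i+1)=\mu_i\pi_i(i+1).$$
Divide $\mu_i$ among them in proportion to their spare capacities. Q.E.D.

We abbreviate $F_{\mu^e}$, $f_{\mu^e}$, $H_{\mu^e}$ to $F_e$, $f_e$, $H_e$.

**Theorem 2.1.** *For every cost matrix satisfying Conditions 2.1 and 2.2,*
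$$\frac{\gamma}{4}\le\Pi(c)\le4\gamma+2 .$$
*The upper bound holds in the stronger form $\hat g\le(4\gamma+2)g^*$, for every $r$ and $(p_{ij})$ satisfying Conditions 2.3–2.5.*

The proof uses the following estimate for a single piece. Its last term is the cost of jumping over the state $s$.

**Proposition.** *Let $k<s$. Suppose that $\nu_i=0$ for $i\ge s$, that $F_\nu(j)=0$ for $j\le k$, and that $F_\nu(j)\le y$ for $k<j\le s$. Then*

$$\hat g\,|\nu|\le r(\nu)+y\,d(k,s)+\sum_{j>s}f_\nu(j)[d(k,j)-d(k,s)]. \tag{2.10}$$

**Proof:** Let $h=h_s$. By (2.3) and (2.6), $\hat g|\nu|\le r(\nu)+\langle F_\nu,h\rangle$. By (2.7),
$$\langle F_\nu,h\rangle\le\Big(y-\sum_{j>s}f_\nu(j)\Big)[h(s)-h(k)]+\sum_{j>s}f_\nu(j)[h(j)-h(k)].$$
The first coefficient is nonnegative, since $\sum_{j>s}f_\nu(j)\le F_\nu(s)\le y$. Now apply (2.4). Q.E.D.

**Proof of Theorem 2.1.** Give the link $(a,b)$ the *weight* $d(a,b)-\gamma^2\sigma_{a+1}$, which is nondecreasing in $b$. Call links *disjoint* if the intervals $(a,b]$ are disjoint. A family of disjoint links becomes a chain, with no loss of weight, when each link but the last is stretched to the start of the next. By (2.2), disjoint links lying between $k$ and $i$ therefore have total weight at most $\gamma\,d(k,i)$.

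Steps 1–3 prove the upper bound, and steps 4–5 the lower bound.

*1. A function that pays for long jumps.* Let $\varphi(j)$ be the largest total weight of a family of disjoint links lying between $0$ and $j$. The empty family is allowed. Then $\varphi$ is nondecreasing. Appending the link $(s-1,j)$ to a best family for $s-1$ gives

$$d(s-1,j)\le\gamma^2\sigma_s+\varphi(j)-\varphi(s-1)\qquad(j\ge s). \tag{2.11}$$

We claim that $\varphi$ is $(\gamma+1)$-Lipschitz. Let $k<i$, and take a best family for $i$. At most one of its links has $a<k<b$. Shortening that link to $(a,k)$ loses at most $d(k,i)$, by (2.1). Deleting the links between $k$ and $i$ loses at most $\gamma\,d(k,i)$. What remains has weight at most $\varphi(k)$, which proves the claim.

*2. A cover that pays for set-ups.* For $1\le j\le N$ let $j^+$ be the least $t\in\{j,\dots,N\}$ such that
$$d(j-1,t)>\gamma\min_{j\le p\le t}\sigma_p .$$
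Put $j^+=N+1$ if there is no such $t$. If $t$ qualifies for $j+1$, it qualifies for $j$. Hence $j^+$ is nondecreasing in $j$, and
$$\pi_i(j)=D_j(i)+\gamma D_{j^+}(i)$$
meets the requirements of Lemma 2.2. The associated function is
$$H_\nu=F_\nu+\gamma G_\nu,\qquad G_\nu(j)=\sum_{i<j}\nu_iD_{j^+}(i).$$

We claim that there are numbers $y_{ks}\ge0$, for $k<s$, with

$$\sum_{k<j\le s}y_{ks}\ge H_\mu(j)\ \ \text{for all }j,\qquad\sum_{k<s} y_{ks}[d(k,s)+\gamma\sigma_s]\le(3\gamma+1)C. \tag{2.12}$$

By linear programming duality, it suffices to show that $\langle H_\mu,\psi\rangle\le(3\gamma+1)C$ for every nondecreasing $\psi$ with
$$\psi(s)-\psi(k)\le d(k,s)+\gamma\sigma_s\qquad(k<s).$$
Since $\sigma_s\le d(k,s)$, such a $\psi$ is $(\gamma+1)$-Lipschitz. Thus $\langle F_\mu,\psi\rangle\le(\gamma+1)C$, and it remains to prove $\langle G_\mu,\psi\rangle\le2C$.

Let $\chi(t)=\min_{0\le k\le N}[\psi(k)+2d(k,t)]$. Then $\chi\le\psi$, and $\chi$ is 2-Lipschitz by (2.1). Furthermore,
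$$\chi(j^+)\ge\psi(j)\qquad\text{whenever }j^+\le N.$$
Indeed, the terms with $k\ge j$ in the minimum are at least $\psi(j)$. For $k<j$, choose $p\in[j,j^+]$ with $\gamma\sigma_p<d(j-1,j^+)$. Then
$$\psi(j)\le\psi(p)\le\psi(k)+d(k,p)+\gamma\sigma_p\le\psi(k)+2d(k,j^+).$$

Now let $z$ be a real number in $(\psi(j-1),\psi(j)]$, where $j^+\le N$. We have $\chi(j-1)<z\le\chi(j^+)$, so $z\in(\chi(t-1),\chi(t)]$ for some $t\in[j,j^+]$. For this $t$,
$$G_\mu(j)\le\sum_{i<t}\mu_iD_t(i)=F_\mu(t).$$
If $j^+=N+1$, then $G_\mu(j)=0$. Integrating over $z$ gives $\langle G_\mu,\psi\rangle\le\langle F_\mu,\chi\rangle\le2C$. This proves (2.12).

*3. Summation over the pieces.* Apply Lemma 2.2 to the pairs $e=(k,s)$, with end point $s$ and capacity $y_{ks}\mathbf 1\{j>k\}$. Since $F_e\le H_e$, the Proposition applies to $\mu^e$ with $y=y_{ks}$.

In (2.10) we have $d(k,j)-d(k,s)\le d(s-1,j)$. For $s<j<s^+$ this is at most $\gamma\sigma_s$, by the definition of $s^+$. For $j\ge s^+$ we use (2.11). As $\mu^e$ is carried by the states $i\le s-1$, the last sum in (2.10) is at most
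$$\gamma\sigma_sF_e(s)+\gamma^2\sigma_sG_{\mu^e}(s)+\sum_{j>s}f_e(j)[\varphi(j)-\varphi(s-1)]\ \le\ \gamma\sigma_sH_e(s)+\langle F_e,\varphi\rangle,$$
where we used (2.6). Since $H_e(s)\le y_{ks}$,
$$\hat g\,|\mu^e|\le r(\mu^e)+y_{ks}[d(k,s)+\gamma\sigma_s]+\langle F_e,\varphi\rangle .$$
Summing over $e$, and using (2.12), (2.9) and step 1, we get
$$\hat g\le r(\mu)+(3\gamma+1)C+(\gamma+1)C\le(4\gamma+2)g^* .$$

*4. A transition law with a small optimal cost.* Since $\Pi(c)\ge1$, we may suppose that $\gamma>4$. Then some chain gives equality in (2.2). Discard its links of nonpositive weight and stretch the others. The result is a chain whose link costs $d_l=d(k_{l-1},k_l)$ satisfy

$$d_l>\gamma^2\sigma_{k_{l-1}+1}\ \text{ for all }l,\qquad S:=\sum_ld_l\ge\gamma\,d(k_0,k_L). \tag{2.13}$$

Among the chains satisfying (2.13), take one with the fewest links. Every proper run of consecutive links $a,\dots,b$ in it then satisfies

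$$d_a+\dots+d_b<\gamma\,d(k_{a-1},k_b). \tag{2.14}$$

Write $w_l=k_{l-1}$ for $l=1,\dots,L$. By (2.13), $k_l\ge w_l+2$.

Let $r\equiv0$ and let $\varepsilon>0$ be small. From $w_l$ the system moves to $w_l+1$ with probability $\varepsilon\gamma/d_l$, moves to $k_l$ with probability $\varepsilon/d_l$, and otherwise stays. From any other state $i<N$ it moves to the smallest of $k_0,\dots,k_L,N$ that exceeds $i$. Every possible successor of $i$ is at most every possible successor of $i+1$, so Conditions 2.3–2.5 hold.

Multiply inequality (2.3) for $(g^*,h^*)$ at $w_l$ by $d_l/\varepsilon$, and sum over $l$. With (2.4) and (2.13) this gives
$$\frac{g^*S}{\varepsilon}\le\gamma\sum_l\sigma_{w_l+1}+h^*(k_L)-h^*(k_0)\le\frac{2S}{\gamma}.$$
Hence $g^*\le2\varepsilon/\gamma$.

*5. Every control limit rule is expensive under this law.* Let $R$ have limit $s$. Let $\beta$ be its frequency of operating in those states $w_l$ that lie below $s$. We show that $\varepsilon\beta\le2g_R$.

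This is trivial if there are no such states. Otherwise let $w_n$ be the last of them, and put
$$\psi(j)=\sum_{l<n,\ w_l<j}\frac{d_l}{\gamma+1}+d(w_n,j).$$
Deterioration never lowers $\psi$. A period operated in $w_l$, $l\le n$, raises it by at least $\varepsilon$ in expectation. A repair from $i\ge s$ to $k$ lowers the first term by at most $d(k,w_n)\le c_{ik}$, by (2.14). It lowers the second term by at most $d(k,i)\le c_{ik}$, by (2.1). Since $\psi$ is bounded, $\varepsilon\beta\le2g_R$.

Every period not counted in $\beta$ either begins with a repair or ends with a strict increase of the state. There are at most $N$ such increases between two repairs. Repairs have frequency at most $g_R/c_{\min}$, where $c_{\min}>0$ is the least repair cost. Therefore
$$1\le g_R\Big(\frac2\varepsilon+\frac{N+1}{c_{\min}}\Big).$$
Combining this with step 4 and letting $\varepsilon\to0$ gives $\Pi(c)\ge\gamma/4$. Q.E.D.

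### A Limited Number of Degrees of Repair

Call $k$ a *target* if $c_{ik}<\infty$ for some $i>k$. The number of degrees of repair is the number of targets. Pure replacement has the single target 0.

**Theorem 2.2.** *Under Conditions 2.1–2.5, if there are $m$ targets, then $g^c\le\hat g\le(m+1)g^*$. For every $m\ge1$, the factor $m+1$ in the bound on $g^c$ is best possible.*

**Proof:** By (2.8), Lemma 2.2 applies with $\pi_i(j)=D_j(i)$ to the repairs $e=(k,s)$ used by the optimal rule, with capacities $x_{ks}\mathbf 1\{j>k\}$. Summing (2.10) over the pieces gives

$$\hat g\le g^*+\sum_{e=(k,s)}\ \sum_{j>s}f_e(j)[d(k,j)-d(k,s)]. \tag{2.15}$$

By (2.7), the terms with a given target $k$ add up to at most $\langle F_\mu,d(k,\cdot)\rangle$. The function $d(k,\cdot)$ is 1-Lipschitz, so this is at most $C\le g^*$. The upper bound follows. The example below shows that it cannot be improved. Q.E.D.

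### Example

Let $N=2m+1$ and $r\equiv0$. The targets are $0,2,\dots,2m-2$. For each target $k$ let $c_{k+1,k}=\varepsilon^2$, and let $c_{ik}=1$ for $k+2\le i<N$. Let $c_{N0}=1$. The transitions are as follows.

- From a target $k$, the system moves to $k+1$ with probability $\varepsilon$, moves to $k+2$ with probability $\varepsilon^2$, and otherwise stays.
- From an odd state $i<N$, it moves to $i+1$.
- From $2m$, it fails with probability $\varepsilon^2$ and otherwise stays.

Conditions 2.1–2.5 hold for small $\varepsilon$.

Consider the rule that repairs each odd $i<N$ to $i-1$ and leaves the even states alone. Between failures it spends a mean time $\varepsilon^{-2}$ in each of the $m+1$ even states. It makes $m/\varepsilon$ cheap repairs on average. Hence
$$g^*\le\frac{\varepsilon^2(1+m\varepsilon)}{m+1}.$$

Now take a rule $R$ with limit $s$. Call $\{0,1\},\{2,3\},\dots,\{2m,2m+1\}$ the *stages*. Only a repair of cost 1 can lower the stage. We count the periods without a repair between two repairs of cost 1.

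A stage lying wholly below $s$ contributes at most $1+1/\varepsilon$ such periods on average. At most one other stage contains a state below $s$. It contributes at most $\varepsilon^{-2}$, because each such period ends in the next stage, or in failure, with probability $\varepsilon^2$. The mean count is therefore at most $M=\varepsilon^{-2}+m(1+1/\varepsilon)$.

Let $a$ and $b$ be the frequencies of repairs of cost 1 and of cost $\varepsilon^2$. Then
$$1\le(M+1)a+b\le(M+1)(a+\varepsilon^2b)=(M+1)g_R .$$
Thus $g^c/g^*\to m+1$ as $\varepsilon\to0$.

The good rule draws operating time from $m+1$ stages. A single limit can make full use of only one of them.

### Two Special Cases

*(i) Separable costs.* Suppose that $c_{ik}=a_i+b_k<\infty$ for $k<i<N$. This includes a set-up cost plus a charge for each level of wear removed. Then $\Pi(c)\le3$, whatever the value of $N$.

To see this, put $\varphi=d(0,\cdot)+d(N-1,\cdot)$, which is 2-Lipschitz. For $k<s<j$ we have $d(k,j)-d(k,s)\le\varphi(j)-\varphi(s)$. Indeed, both sides equal $a_j-a_s$ if $j<N$, and the right side is at least $c_{N0}$ if $j=N$. Hence the double sum in (2.15) is at most $2C$.

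*(ii) Economies of scale.* Let $c_{ik}=(i-k)^\theta$ for $k<i<N$, and $c_{N0}=N^\theta$, where $0<\theta<1$. Then, up to factors depending only on $\theta$,
$$\Pi(c)\asymp N^{\theta(1-\theta)/(2-\theta)}.$$

By Theorem 2.1 it suffices to show that $N\asymp\gamma^{1/(1-\theta)+2/\theta}$. A chain below $N$ with $L=\lceil(3\gamma)^{1/(1-\theta)}\rceil$ links, each of length $\ell=\lceil(2\gamma^2)^{1/\theta}\rceil$, would violate (2.2). Hence $N\le L\ell$.

For the converse we may suppose that $\gamma>2$. Take a chain giving equality in (2.2), and remove its last link if that link ends at $N$. If the remaining chain has $L$ links and total length $n$, concavity gives
$$L^{1-\theta}n^\theta\ge\tfrac12\gamma n^\theta+\gamma^2L .$$
Hence $L\ge(\gamma/2)^{1/(1-\theta)}$ and $N\ge n\ge L\gamma^{2/\theta}$.

### Discounted Cost

The upper bounds extend to the discounted criterion when the system starts in state $N$, so that the first installation is paid for.

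**Corollary 2.1.** *Assume Conditions 2.1–2.5, with $m$ targets, and let $B=\min(4\gamma+2,\,m+1)$. For every discount factor $0<\alpha<1$, the discounted cost of the single rule $\hat R$, starting in state $N$, is at most $B+1$ times the optimal discounted cost.*

**Proof:** Let $h\ge0$ be the function in (2.5) that belongs to $\hat R$. The one-period cost of $\hat R$ in state $i$ is at most $\hat g+h(i)-\alpha E\,h(\text{next state})$. Summing with discounting bounds its total cost by $\hat g/(1-\alpha)+c_{N0}$.

Now shift $h^*$ so that $h^*\le h^*(N)=0$. Any action in state $i$ has one-period cost at least $g^*+h^*(i)-\alpha E\,h^*(\text{next state})$. The optimal discounted cost from $N$ is therefore at least $g^*/(1-\alpha)$. It is also at least $c_{N0}$. Since $\hat g\le Bg^*$, the result follows. Q.E.D.

## 3. UNCERTAIN REPAIR

### The Model

Following [6], we now let the outcome of a repair be random. There are $m$ procedures. Procedure $a$ costs $c_{ia}\in(0,\infty)$ in state $i$, and leaves the system in state $v$ with probability $q_{av}$. The $q_{av}$ are arbitrary, so a repair may make the system worse. One period of operation follows. For the outcome $v=N$ we put $p_{NN}=1$ and take any $r_N\ge0$.

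Every procedure may be applied in every state, and some procedure must be applied in state $N$. This differs from [6], where the procedures on offer depend on the state. A control limit rule applies a procedure, which may depend on $i$, in exactly the states $i\ge s$, for some $0\le s\le N$.

Write
$$\bar c_{ia}=c_{ia}+\sum_vq_{av}r_v,\qquad Q_{aj}=\sum_vq_{av}p_{vj},\qquad Q_a\varphi=\sum_jQ_{aj}\varphi(j).$$

### Conditions

We retain Conditions 2.3–2.5 and assume the following.

**Condition 3.1.** For each $a$, $c_{ia}$ is nondecreasing in $i$.

The next condition is needed only for the exact constant. It says that a preliminary repair does not reduce the expected total cost of applying a given procedure.

**Condition 3.2.** $c_{ia}\le c_{ib}+\sum_vq_{bv}c_{va}$ for all $i,a,b$.

### The Price of a Control Limit under Uncertain Repair

**Theorem 3.1.** *Under Conditions 2.3–2.5 and 3.1, $g^c\le(m+2)g^*$. If Condition 3.2 also holds, then $g^c\le(m+1)g^*$, and this factor is best possible.*

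**Proof:** *1. Auxiliary problems.* For $0\le s\le N$, consider the problem in which a procedure is mandatory in the states $i\ge s$, and procedure $a$ is charged $c_{\max(i,s),a}$ in state $i$. Any action in state $i+1$ can be copied in state $i$, at no greater cost and with a stochastically no worse result. Hence $V_\alpha$ is nondecreasing.

Let $W=\min_aQ_aV_\alpha$, and let $A$ bound the one-period costs. Then $V_\alpha(N)\le A+W$. Starting from 0, let $\tau$ be the period in which a procedure is first applied. By Condition 2.5, $E\tau\le K$ for a constant $K$ independent of the policy. Thus
$$V_\alpha(0)\ge W\,E\alpha^\tau\ge W-K(1-\alpha)W\ge W-KA .$$
So $V_\alpha(N)-V_\alpha(0)$ is bounded, and we may let $\alpha\to1$ as in Lemma 2.1. We obtain $g_s\ge0$ and a nondecreasing $h_s$ which solve the optimality equation. In particular they satisfy (2.3) and

$$g_s+h_s(j)\le\bar c_{jb}+Q_bh_s\qquad(j\ge s,\ \text{all }b). \tag{3.1}$$

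Below $s$, the value of the best procedure is constant, and the value of doing nothing is nondecreasing. A control limit rule is therefore optimal in the auxiliary problem, and $g^c\le g_s$. The same limiting argument gives a stationary optimal rule for the original problem.

*2. Decomposition.* Under that optimal rule, let $\mu_i$ now be the frequency of doing nothing in state $i$. Let $x_{sa}$ be the frequency of applying $a$ in state $s$. Then
$$|\mu|+\sum x_{sa}=1,\qquad g^*=r(\mu)+\sum x_{sa}\bar c_{sa}.$$
Stationarity and (2.6) give, for every $\varphi$,

$$\langle F_\mu,\varphi\rangle=\sum_{s,b}x_{sb}[\varphi(s)-Q_b\varphi]. \tag{3.2}$$

Taking $\varphi$ to be the indicator of $\{j,\dots,N\}$ yields
$$F_\mu(j)\le\sum_{s\ge j}\sum_ax_{sa}\sum_{v<j}Q_{av}.$$
Apply Lemma 2.2 with $\pi_i(j)=D_j(i)$ to the pairs $e=(s,a)$, with end point $s$ and capacity $x_{sa}\sum_{v<j}Q_{av}$.

*3. A single piece.* Fix $e=(s,a)$ and let $h=h_s$. For $j>s$ put $t_e(j)=f_e(j)+x_{sa}Q_{aj}$. The capacity constraint at $s$ gives $\sum_{j>s}t_e(j)\le x_{sa}$. This also holds for $s=0$, where $\mu^e=0$. By (2.7) and the capacity constraints,

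$$\begin{aligned}\langle F_e,h\rangle&\le x_{sa}\sum_{v<s}Q_{av}[h(s)-h(v)]+\sum_{j>s}f_e(j)[h(j)-h(s)]\\&=\Big(x_{sa}-\sum_{j>s}t_e(j)\Big)[h(s)-Q_ah]+\sum_{j>s}t_e(j)[h(j)-Q_ah].\end{aligned}$$

Define the nondecreasing function
$$u_e(j)=\max\{0,\ h(j)-Q_ah-\bar c_{sa}+g_s\}.$$
By (3.1) it vanishes for $j\le s$. Hence
$$\langle F_e,h\rangle\le x_{sa}(\bar c_{sa}-g_s)+\sum_{j>s}t_e(j)u_e(j).$$
Also $g_s|\mu^e|\le r(\mu^e)+\langle F_e,h\rangle$, by (2.3). Combining these inequalities, using $g^c\le g_s$, and summing over $e$ gives

$$g^c\le g^*+\sum_{e=(s,a)}\ \sum_{j>s}t_e(j)u_e(j). \tag{3.3}$$

*4. One function for each procedure.* By (3.1), $u_e(j)\le c_{ja}-c_{sa}$ for $j>s$. Since $g_s\ge0$, (3.1) also gives $u_e(j)\le\bar c_{jb}+Q_bu_e$ for all $j$ and $b$. Therefore $\varphi_a=\max_su_{(s,a)}$ is nondecreasing and satisfies

$$0\le\varphi_a(j)\le c_{ja},\qquad\varphi_a(j)-Q_b\varphi_a\le\bar c_{jb}\qquad\text{for all }j,b. \tag{3.4}$$

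Furthermore,

$$\sum_{j>s}t_e(j)u_e(j)\le x_{sa}c_{sa}+\sum_{j>s}t_e(j)[\varphi_a(j)-\varphi_a(s)]. \tag{3.5}$$

Fix $a$ and add the last sums in (3.5) over $s$. By (2.7), (3.2) and (3.4), the total is at most

$$\langle F_\mu,\varphi_a\rangle+\sum_sx_{sa}Q_a\varphi_a=\sum_sx_{sa}\varphi_a(s)+\sum_{b\ne a}\sum_sx_{sb}[\varphi_a(s)-Q_b\varphi_a]\le g^* .$$

The terms $x_{sa}c_{sa}$, over all $s$ and $a$, also add up to at most $g^*$. Thus (3.3) gives $g^c\le(m+2)g^*$.

Under Condition 3.2, take $\varphi_a(j)=c_{ja}$ instead. It satisfies (3.4), because $Q_b\varphi_a\ge\sum_vq_{bv}c_{va}$ by Conditions 2.5 and 3.1. Now (3.5) holds without the term $x_{sa}c_{sa}$, and we obtain $g^c\le(m+1)g^*$.

*5. Sharpness.* In the Example of Section 2, turn each target $k$ into a procedure that leads to $k$ with certainty. Let it cost $\varepsilon^2$ in the states $i\le k+1$, and 1 in the others.

Condition 3.1 is clear. For Condition 3.2, the only case to check is $c_{ia}=1$ and $c_{ib}=\varepsilon^2$. Then $b\ge a+2$, so $c_{ba}=1$. A cheap procedure still cannot lower the stage, and every procedure costs 1 at failure. Both estimates in the Example therefore remain valid, and $g^c/g^*\to m+1$. Q.E.D.

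**Remarks.**

1. Irreversibility cannot be omitted, even for pure replacement. Let $N=3$, $r=(0,0,1)$, $c_{10}=\varepsilon$ and $c_{20}=c_{30}=1/\varepsilon$. Let row 0 of $(p_{ij})$ be $(\frac12,\frac12-\varepsilon,\varepsilon,0)$, and let rows 1 and 2 be $(\frac12,0,\frac12-\varepsilon,\varepsilon)$. This law is IFR. Replacing only in states 1 and 3 costs $O(\varepsilon)$ per period. The limit 1 costs at least 1 per period. Under the limits 2 and 3, state 2 is observed with frequency bounded away from zero, and each visit costs at least 1. Hence $g^c/g^*\to\infty$.

2. The upper bounds are constructive. The rule $\hat R$ is found by solving $N$ finite Markov decision problems, and its analogue in this section by solving $N+1$. Each can be solved by linear programming [5]. Testing (2.2) for a given $\gamma$ is a longest-path computation in an acyclic graph, and uses only the repair costs.

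3. We do not know the best constants in Theorem 2.1, nor whether $m+2$ can be reduced to $m+1$ without Condition 3.2.
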